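# The Approximation Threshold of Min-Max $k$-anonymity on $m$ Columns is $m^{1/2+o(1)}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A table is made $k$-anonymous by partitioning its rows into clusters of size at least $k$ and suppressing, in each cluster, the columns on which the rows disagree. The usual goal is to suppress few entries in total, even if some records are erased completely. We instead minimize the largest number of entries suppressed in one row, and we determine how the approximability of this problem depends on the number $m$ of columns. For tables with $n$ rows we show that (i) for every $k$ and every alphabet, a factor $O(\sqrt{m\log m})$ can be achieved in expected time $2^{O(\sqrt{m\log m})}n^{O(1)}$, and (ii) for every $\varepsilon>0$, a factor $m^{1/2-\varepsilon}$ cannot be achieved in time $2^{m^{O(1)}}n^{O(1)}$, even on binary tables, unless NP has randomized quasi-polynomial algorithms. Under this assumption, the best polynomial-time factor for binary tables with $\lfloor\log_2 n\rfloor$ columns is therefore $(\log n)^{1/2+o(1)}$.

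## 1 Introduction

Tables of personal data must often be released without exposing the people they describe. In the $k$-anonymity model [21], entries are suppressed until every row is identical to at least $k-1$ other rows.

The algorithmic literature measures a solution by the total number of suppressed entries. Minimizing this number is NP-hard [17, 2]. It can be approximated in polynomial time within $O(k)$ [2] and within the number $m$ of columns [15]. A factor $O(\log k)$ is possible in time exponential in $m$ or in $k$ [19, 13].

Bonizzoni, Della Vedova and Dondi [6] singled out two restrictions that arise in practice, binary entries and short rows, and proved that each of them is APX-hard. Three columns were later shown to suffice [8, 4]. When both the alphabet and $m$ are fixed, the problem is polynomial [8, 4, 5]. The intermediate case $m=O(\log n)$ is proposed for study in [8].

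The analysis in [6] assigns a cost to each single row, and the solutions built there contain a *filler cluster*, whose rows lose every entry. A bound on the total does not rule this out. We therefore ask: *if every row can be hidden by suppressing $c$ of its entries, what can an efficient algorithm guarantee to every row, and how much do short or binary rows help?*

We know of no earlier work on this objective. The min-max problems studied in connection with anonymity concern the radius [1] or the size [10] of a cluster. The radius does not control suppression: the zero row and $k-1$ unit vectors have radius $1$ but disagree on $k-1$ columns. The immediate guarantee for our problem is the factor $m$, obtained by suppressing everything unless the table is already $k$-anonymous.

In this paper we show that the right factor is essentially $\sqrt m$. More precisely, (i) if the optimum is $c$, we suppress $O(c^2\log m)$ entries per row in expected time $m^{O(c)}n^{O(1)}$. This gives a factor $O(\sqrt{m\log m})$ for every $k$ and every alphabet, in polynomial time whenever $m=O(\log^2 n/\log\log n)$. Moreover, (ii) the exponent $1/2$ cannot be lowered even when the entries are binary and $m=\lfloor\log_2 n\rfloor$, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,n})$.

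The lower bound uses large values of $k$ and applies to all running times $2^{m^{O(1)}}n^{O(1)}$. Some limit on the dependence on $m$ is necessary. A binary table can be solved exactly in time doubly exponential in $m$, by trying all sets of output rows as in [4].

Section 2 defines the problem and collects the results we cite. Section 3 gives the algorithm, and Section 4 gives the lower bound.

## 2 Preliminary Definitions

A table $R$ consists of $n$ rows, each a string of length $m\ge2$ over an alphabet $\Sigma$. Different rows may be equal as strings. We write $H(r,r')$ for the Hamming distance of two rows. For $C\subseteq R$, let $\mathrm{del}(C)$ be the number of columns on which the rows of $C$ are not all equal. If $C$ is a cluster, this is the cost of each of its rows in the sense of [6].

**Problem 1.** Min-Max Anonymity Problem (MMAP).
**Input:** a table $R$ and an integer $1\le k\le n$.
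**Output:** a partition of $R$ into clusters $P_1,P_2,\dots$, each of size at least $k$.
**Goal:** to minimize the *cost* $\max_i \mathrm{del}(P_i)$.

We denote the minimum cost by $\mathrm{opt}$.

**Proposition 1.** *The function $\mathrm{del}$ is monotone. If $r\in C$ and $r'\in C'$, then $\mathrm{del}(C\cup C')\le \mathrm{del}(C)+\mathrm{del}(C')+H(r,r')$.*

*Proof.* Monotonicity is clear. If a column is constant on $C$ and on $C'$, and $r,r'$ agree on it, then it is constant on $C\cup C'$. ∎

We use the following forms of the Local Lemma and of Janson's inequality.

**Proposition 2** [18]. *Consider finitely many events determined by independent random variables. Suppose that each has probability at most $p_0$ and shares variables with at most $D$ others, where $ep_0(D+1)\le1$. Then an outcome avoiding all the events can be found by resampling, and the expected number of resamplings is at most the number of events.*

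A set of vertices of a hypergraph is *independent* if it contains no edge, and is a *cover* if it meets every edge. A *$\tau$-random* subset contains each vertex independently with probability $\tau$.

**Proposition 3** [14]. *A $\tau$-random set of vertices is independent with probability at most $\exp(-\mu^2/(2\bar\mu))$. Here $\mu=\sum_E\tau^{|E|}$ is a sum over the edges, and $\bar\mu=\sum\tau^{|E\cup E'|}$ is a sum over ordered pairs of intersecting, possibly equal, edges.*

Our reduction starts from Label Cover. An instance is a bipartite graph with sides $X$ and $Y$, in which all vertices of $X$ have the same degree, together with a map $\pi_{xy}:[L]\to[L]$ for each edge $xy$. A labeling of the vertices satisfies $xy$ if $\pi_{xy}$ sends the label of $x$ to the label of $y$.

**Proposition 4** [3, 20]; see [11]. *Given a 3SAT formula $\varphi$ and an integer $z\ge1$, one can build in time $|\varphi|^{O(z)}$ a Label Cover instance with $L\le2^{O(z)}$ and the following property. If $\varphi$ is satisfiable, some labeling satisfies all edges. Otherwise no labeling satisfies more than a fraction $2^{-z}$ of them.*

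## 3 An $O(\sqrt{m\log m})$-approximation of MMAP

In this section we fix an integer $1\le c\le m$. We either certify that $\mathrm{opt}>c$ or compute a solution of cost $O(c^2\log m)$.

Given a set $J$ of columns and a row $r$, the set of all rows that agree with $r$ outside $J$ is called a *cube*. A cube $A$ is always considered together with its *free set* $J(A)=J$, and its *dimension* is $|J|$. A *cell* is a cube of dimension $c$. Each row lies in $T=\binom mc$ cells. Two sets *meet* if they share a row.

We use the following system, which relaxes the facility location formulation noted in [8]. The index $B$ ranges over cells.
$$\sum_{B\ni r}x_{rB}=1\quad(r\in R),\qquad \sum_{r\in B}x_{rB}\ge k\,y_B,\qquad 0\le x_{rB}\le y_B\quad(r\in B).\tag{1}$$
If $\mathrm{opt}\le c$, then choosing a cell around each optimal cluster gives a $0/1$ solution of (1). From now on, let $(x,y)$ be any solution of (1).

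The plan is to reserve disjoint sets of about $k/2$ rows and to let each of them draw a few nearby cells at random. A cell may contain arbitrarily many different rows, so we cannot afford one bad event per row. We therefore free $c$ additional random columns in every drawn cell. Lemma 7 will show that $m^{O(c)}$ bad events per cell then suffice.

Let $\kappa=\lceil k/2\rceil$. Choose a maximal family of disjoint sets of $\kappa$ rows, each contained in a cell, and call these sets *seeds*. Make $\lfloor 2Ty_B\rfloor$ *copies* of each cell $B$.

**Lemma 5.** *Every row lies in at least $T$ copies. Each copy can be assigned to a seed that it meets, called its owner, so that no seed owns more than $2T$ copies.*

*Proof.* A row $r$ lies in at least $2T\sum_{B\ni r}y_B-T\ge T$ copies.

For a seed $S$, put $z_{SB}=\frac1\kappa\sum_{r\in S\cap B}x_{rB}$, so that $\sum_Bz_{SB}=1$. By maximality, a cell $B$ has at most $\kappa-1$ rows outside the seeds. Hence
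$$\sum_Sz_{SB}\ge\frac{k-\kappa+1}{\kappa}\,y_B\ge y_B.$$
The numbers $2Tz_{SB}$ thus give a fractional assignment of all the copies, with load at most $2T$ on each seed. An integral assignment is obtained by a flow computation. ∎

A cube $A$ *extends* a copy $B$ if $B\subseteq A$ and $J(B)\subseteq J(A)$. A cube of dimension at most $2c$ is *crowded* if it extends at least $\Gamma=2T(m+1)^c$ copies. A row is *pending* if it lies in no crowded cube.

**Lemma 6.** *The crowded cubes can be assigned to distinct seeds so that each of them meets its seed. Moreover, a copy that contains a pending row meets at most $T\Gamma$ copies.*

*Proof.* A copy is extended by at most $(m+1)^c$ cubes of dimension at most $2c$. Hence any $j$ crowded cubes extend at least $2Tj$ different copies, and these have at least $j$ owners. Hall's theorem gives the assignment.

Let $B$ contain a pending row, and fix a set $J$ of $c$ columns. All copies with free set $J$ that meet $B$ are extended by the cube that contains $B$ and has free set $J(B)\cup J$. This cube is not crowded. There are $T$ choices of $J$. ∎

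We now discard the copies that contain no pending row. Every pending row still lies in at least $T$ copies. Call a cube $A$ *heavy* if
$$\sum_{B}m^{-|J(A)\setminus J(B)|}\ge T/2,$$
where the sum ranges over the remaining copies that meet $A$.

**Lemma 7.** *The pending rows of a cube $A$ of dimension $j\le c$ can be covered by at most $(4m^3)^j$ heavy cubes contained in $A$.*

*Proof.* We use induction on $j$. We may assume that $A$ contains a pending row and is not heavy.

For $D\subseteq J(A)$, let $\mathcal B_D$ consist of the copies $B$ that meet $A$ and satisfy $J(A)\setminus J(B)=D$. Since $A$ is not heavy, $|\mathcal B_D|<m^{|D|}T/2$.

For each $D\neq\emptyset$, split $A$ according to the values in the columns of $D$. The pieces are cubes of dimension $j-|D|$. A copy in $\mathcal B_D$ is constant on $D$, so it meets only one piece. Keep the pieces that meet at least $(2m)^{-|D|}T/2$ copies in $\mathcal B_D$. There are at most $(2m^2)^{|D|}$ such pieces. Observe that
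$$\sum_{\emptyset\ne D\subseteq J(A)}(2m)^{-|D|}\le\Big(1+\frac1{2m}\Big)^m-1<1.\tag{2}$$

A pending row of $A$ lies in more than $T/2$ copies outside $\mathcal B_\emptyset$. By (2), it belongs to a kept piece for some $D\ne\emptyset$. In particular $j>0$, which settles the base case. Applying the induction hypothesis to the kept pieces and using (2) again, we obtain at most
$$\sum_{D\neq\emptyset}(2m^2)^{|D|}(4m^3)^{j-|D|}<(4m^3)^j$$
heavy cubes. ∎

The proof is a recursive procedure running in time $m^{O(c)}n^{O(1)}$. We apply it to every remaining copy and call the resulting heavy cubes the *targets* of that copy.

Give each seed $2T$ slots and place its remaining copies in distinct slots. A *draw* picks a uniform slot and $c$ independent uniform columns. If the slot holds a copy $B$, the draw yields the cube that contains $B$ and whose free set consists of $J(B)$ and the picked columns.

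**Lemma 8.** *For some $\lambda=O(c\log m)$, we can find $\lambda$ draws for each seed such that every target is contained in a drawn cube. The expected time is $m^{O(c)}n^{O(1)}$.*

*Proof.* Make all draws independently. A draw *catches* a target $A$ if it picks a copy $B$ meeting $A$ and all the columns of $J(A)\setminus J(B)$. In that case the drawn cube contains $A$.

Given $B$, the required columns are picked with probability at least $m^{-|J(A)\setminus J(B)|}$. Since $A$ is heavy, the probabilities that a single draw catches $A$, summed over the seeds, total at least $(T/2)/(2T)=1/4$. Hence $A$ is not caught with probability at most $e^{-\lambda/4}$.

By Lemma 6, this event depends on the draws of at most $T\Gamma$ seeds. By Lemmas 6 and 7, the draws of one seed affect at most $2T\cdot T\Gamma\cdot(4m^3)^c$ targets. Each event therefore shares variables with $m^{O(c)}$ others, and Proposition 2 applies with $\lambda=O(c\log m)$. ∎

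**Lemma 9.** *From a solution of (1) we can compute a solution of MMAP of cost $O(c^2\log m)$, in expected time $m^{O(c)}n^{O(1)}$.*

*Proof.* Every row lies in a crowded cube or in a drawn cube. Add each row outside the seeds to the seed of one such cube. This partitions $R$ into *parts* of size at least $k/2$. A seed is contained in a cell, and it meets each of its at most $\lambda+1$ cubes. Hence each part $P$ satisfies $\mathrm{del}(P)\le\beta$, where $\beta=c+2c(\lambda+1)$.

Let $P$ be a part with fewer than $k$ rows. Choose $r\in P$ and a cell $B$ with $x_{rB}>0$. By (1) we have $|B|\ge k$, so $B$ meets another part. Join $P$ to that part by an edge. Adjacent parts then contain rows at distance at most $c$.

The isolated parts of this graph have at least $k$ rows, and we keep them as clusters. A minimal edge cover of the other parts is a disjoint union of stars. Divide the vertices of each star into groups of two or three, and merge each group into a cluster. Such a cluster has at least $k$ rows and is contained in the union of a center and at most three leaves. By Proposition 1 its cost is at most $4\beta+3c$. ∎

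**Theorem 10.** *MMAP can be approximated within a factor $O(\sqrt{m\log m})$ in expected time $2^{O(\sqrt{m\log m})}n^{O(1)}$.*

*Proof.* If $R$ is already $k$-anonymous, group the equal rows. Otherwise $\mathrm{opt}\geq1$, and we look for the least $c$ with $1\le c\le\lceil\sqrt{m/\log m}\,\rceil$ for which (1) is feasible.

If such a $c$ exists, then $c\le\mathrm{opt}$, and Lemma 9 gives a factor $O(c\log m)$. If it does not, then $\mathrm{opt}>\sqrt{m/\log m}$, and a single cluster gives a factor at most $\sqrt{m\log m}$. ∎

## 4 Hardness of MMAP on Short Binary Rows

In this section we show that the exponent in Theorem 10 is optimal. We first need a version of hypergraph vertex cover in which the gap is almost as large as the edges and the number of vertices is small. We follow the reduction of Dinur, Guruswami and Khot [9], with a pairwise independent family in place of the long code.

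**Lemma 11.** *Given a 3SAT formula $\varphi$ and a power of two $p\geq2$, one can build a hypergraph $\mathcal H$ with $N\le|\varphi|^{O(\log p)}$ vertices and nonempty edges of size at most $f$, where $2\le f=O(p\log p)$, in time $|\varphi|^{O(f\log p)}$. If $\varphi$ is satisfiable, then $\mathcal H$ has a cover of size $N/p$. Otherwise every cover has more than $N/8$ vertices.*

*Proof.* Apply Proposition 4 with $2^{-z}=1/(128p^2)$. Let $\mathcal S$ be an indexed family of $p^{O(1)}$ subsets of $[L]$ such that, for a uniform $S\in\mathcal S$, the events $a\in S$ are pairwise independent and have probability $1/p$. Affine hash functions over a field of characteristic two give such a family.

Put $g=\lceil2p\ln L\rceil+1$ and $f=2g$. For a $g$-tuple $\sigma$ of members of $\mathcal S$, let $\bar\sigma$ be the set of labels that lie in none of them.

The vertex set of $\mathcal H$ is $X\times\mathcal S$. Suppose that $x$ and $x'$, possibly equal, have a common neighbor $y$, and that $\pi_{xy}(\bar\sigma)\cap\pi_{x'y}(\bar\sigma')=\emptyset$. Then $(\{x\}\times\sigma)\cup(\{x'\}\times\sigma')$ is an edge.

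Given a labeling that satisfies all edges of the Label Cover instance, the pairs $(x,S)$ such that $S$ contains the label of $x$ form a cover of size $N/p$.

Conversely, consider a cover of size at most $N/8$. Let $\mathcal S_x$ consist of the sets $S$ such that $(x,S)$ is outside the cover. Call $x$ *open* if $|\mathcal S_x|\ge|\mathcal S|/2$. At least $3/4$ of the vertices of $X$ are open.

For an open $x$, let $W$ be the set of labels that lie in less than a fraction $1/(2p)$ of $\mathcal S_x$. Over $\mathcal S$, the variable $|S\cap W|$ has mean $|W|/p$ and variance at most $|W|/p$. Over $\mathcal S_x$ its mean is at most $|W|/(2p)$. Hence $\frac12(|W|/2p)^2\le|W|/p$, that is, $|W|\le8p$.

A label outside $W$ is missed by $g$ random members of $\mathcal S_x$ with probability at most $e^{-g/(2p)}<1/L$. So some tuple $\sigma_x$ from $\mathcal S_x$ has $\bar\sigma_x\subseteq W$.

If $x$ and $x'$ are open neighbors of $y$, then $\pi_{xy}(\bar\sigma_x)$ and $\pi_{x'y}(\bar\sigma_{x'})$ intersect, for otherwise an edge is uncovered. Label each open $x$ at random from $\bar\sigma_x$. Label each $y$ at random from the projected list of one fixed open neighbor, if it has one. The expected fraction of satisfied edges is at least $\frac34(8p)^{-2}>2^{-z}$, so $\varphi$ is satisfiable. ∎

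The reduction has two ingredients. We transfer $\mathcal H$ to a problem of hitting lines by points in a random linear code. We then encode the lines as rows, so that lines through one point are cheap to cluster together, and the lines of any cheap cluster are hit by few points. A supply of identical rows, in the role of the jolly rows of [6], completes the clusters and limits their number.

Fix an integer $b\ge8$, and let $Q$ be the least power of two with $Q\ge\log_2|\varphi|$. Implicit constants may depend on $b$, and $Q$ is assumed to be large in terms of $b$. "With high probability" means with probability $1-o(1)$ as $Q\to\infty$. The other parameters are as follows.

| Parameter | Value | Role |
|---|---|---|
| $q$ | $Q^b$ | size of the field |
| $p$ | $q/Q$ | parameter of Lemma 11 |
| $s$ | $q/Q^2$ | inverse density of a column |
| $d$ | $4bqQ^2$ | number of blocks |
| $h$ | $Qd$ | length of the code |
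| $m$ | $q^2Q^7$ | number of columns |

Let $\mathcal H$ be given by Lemma 11, and call its vertices *colors*. Since $f=O(p\log p)$ and $\log N=O(Q\log Q)$, we have
$$f\le q/2\qquad\text{and}\qquad (qN)^{5f}\le Q^{d/5}.\tag{3}$$

*Points and lines.* Divide the positions $[h]$ into $d$ blocks of size $Q$. A vector of $\mathbb F_q^h$ is *light* if it has exactly one nonzero entry in each block. Let $\Omega$ be the kernel of a uniformly random $D\times h$ matrix over $\mathbb F_q$, where $D=d+3d/(4b)$. Thus $q^{D-d}=Q^{3d/4}$.

The elements of $\Omega$ are the *points*. A *line* is a set $\ell=u+\mathbb F_qw$, where $u,w\in\Omega$ and $w$ is light. Let $I(\ell)$ be the support of $w$. At a position $i\notin I(\ell)$, all points of $\ell$ have the same entry, which we denote by $\ell[i]$. Two distinct lines share at most one point, and every point lies on the same number $\Delta$ of lines.

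*Marked lines.* Give each point each color independently with probability $1/(qN)$. A line is *marked* if the colors appearing on its points include an edge of $\mathcal H$.

*Columns.* Let $\rho=Q\lceil\ln Q\rceil$. A *probe* is a sequence $\sigma\in[h]^{2\rho}$ of positions. It *avoids* $\ell$ if none of its positions is in $I(\ell)$. In that case the string $\ell[\sigma]$ of the entries at these positions is the *trace* of $\ell$. A uniform probe avoids any given line with probability $\alpha=(1-1/Q)^{2\rho}\ge Q^{-3}$.

Independently for each column $j\in[m]$, choose a uniform probe $\sigma_j$ and a $(1/s)$-random set $Z_j\subseteq\mathbb F_q^{2\rho}$. The *row of $\ell$* has a $1$ in column $j$ if $\sigma_j$ avoids $\ell$ and $\ell[\sigma_j]\in Z_j$. Its other entries are $0$.

*The table.* Let $k$ be the number of lines, and let $K=2|\Omega|/(pq)$. The table $R$ consists of the rows of the marked lines, $kK$ all-zero rows, and $2^m$ all-one rows. The first two kinds number at most $2q^{3h}<2^m$, so $m=\lfloor\log_2n\rfloor$. This equality is the only purpose of the all-one rows.

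We begin the analysis with the code. Define the constants
$$\eta=\frac1{20b},\qquad\theta=e^{-4b/\eta},\qquad A=\lceil5b/\theta^2\rceil,\qquad t=4(b+1)A+4 .$$
Given $S\subseteq[h]\times\mathbb F_q$, call a line $\ell$ *$S$-close* if at most $\eta d$ positions $i\notin I(\ell)$ satisfy both $\ell[i]\ne0$ and $(i,\ell[i])\notin S$. The next proof counts linearly independent vectors, in the manner of Zyablov and Pinsker [22].

**Lemma 12.** *With high probability the following hold.*

1. *$\Delta\ge Q^{d/5}$.*
2. *If $w\in\Omega$ is light and $v\in\Omega\setminus\mathbb F_qw$, then $v$ has more than $\eta d$ nonzero entries outside the support of $w$.*
3. *For every $S$ with $|S|\le Ad$, some subspace $V\subseteq\Omega$ of dimension at most $2t$ meets all $S$-close lines.*

*Proof.* Linearly independent vectors belong to $\Omega$ independently, each with probability $q^{-D}$. Hence $\Delta$ is a sum of pairwise independent indicators, with mean $Q^d(q-1)^{d-1}q^{-D}\ge2Q^{d/5}$. Chebyshev's inequality gives case 1.

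An *$S$-chain* of length $j$ is a sequence $w_1,u_1,\dots,w_j,u_j$ in $\mathbb F_q^h$ with three properties: each $w_i$ is light, each $u_i+\mathbb F_qw_i$ satisfies the condition defining $S$-closeness, and no $u_i$ is in the span of the vectors before it. For $|S|\le Ad$ and $j\le t$, we bound the expected number of $S$-chains contained in $\Omega$, one vector at a time.

There are at most $q^{2t}$ choices of $w_i$ in the span of the earlier vectors. There are at most $Q^dq^d$ other choices, each of which lies in $\Omega$ with probability $q^{-D}$. So $w_i$ contributes a factor at most $q^{2t}+Q^{d/4}\le2Q^{d/4}$.

The vector $u_i$ is specified by its entries on the support of $w_i$, a subset of $S$, and at most $\eta d$ further nonzero entries. So it contributes a factor at most
$$q^d\,2^{Ad}\,(eQq/\eta)^{\eta d}\,q^{-D}\le Q^{d/20}\,Q^{3d/20}\,Q^{-3d/4}.$$

The expected number of $S$-chains of length $j$ in $\Omega$ is therefore at most $Q^{-jd/4}$. Taking $S=\emptyset$ and $j=1$ gives case 2.

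There are at most $(eQq/A)^{Ad}\le Q^{(b+1)Ad}$ sets $S$. By the choice of $t$, with high probability none of them has a chain of length $t$ in $\Omega$. Let $V$ be the span of a maximal $S$-chain in $\Omega$. If $u+\mathbb F_qw$ is an $S$-close line, maximality gives $u\in V+\mathbb F_qw$, so the line meets $V$. ∎

From now on we fix a code that satisfies Lemma 12. A sequence of $s$ lines, with repetitions allowed, is *spread* if no point lies on more than $Q$ of its members. The following lemma is the main technical step. Its opening averaging argument is of the kind used for parallel repetition in [12].

**Lemma 13.** *Consider a spread sequence and a uniform probe. The expected number of different traces of the members avoided by the probe is at least $s/(2Q^4)$.*

*Proof.* Choose a uniform member $\ell$, and then a uniform probe $\sigma$ that avoids it. Since $\alpha$ is the same for all lines, $(\ell,\sigma)$ is uniform among all pairs of a member and a probe avoiding it.

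Let $G_j$ be the set of members that are avoided by the first $j$ positions of $\sigma$ and agree with $\ell$ there. Since $|G_0|=s$ and $|G_\rho|\ge1$, we can fix $j<\rho$ with
$$\mathbb E\ln\frac{|G_j|}{|G_{j+1}|}\le\frac{\ln s}\rho\le\frac bQ.$$

For a set $G$ of members, let $\mathrm{fr}_i(a)$ be the fraction of the $\ell'\in G$ that have $i\notin I(\ell')$ and $\ell'[i]=a$. Call $\ell'\in G$ *typical in $G$* if
$$\sum_{i\notin I(\ell')}\ln\frac1{\mathrm{fr}_i(\ell'[i])}\le4bd.\tag{4}$$
Given $\ell$ and the first $j$ positions, the next position $i$ is uniform outside $I(\ell)$, and $|G_{j+1}|/|G_j|=\mathrm{fr}_i(\ell[i])$ for $G=G_j$. So the sum in (4), taken for $\ell$ and $G_j$, has expectation at most $hb/Q=bd$. Hence $\ell$ is typical in $G_j$ with probability at least $3/4$.

We claim that, for every $G$, the typical members all meet one affine subspace $z_G+V_G\subseteq\Omega$ of dimension at most $2t$. Assume that a typical member $\ell^*$ exists, and let $z=z_G$ be a point on it. Put
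$$S=\{(i,a-z[i]) : a\ne z[i],\ \mathrm{fr}_i(a)\ge\theta\}.$$

If a position $i\notin I(\ell^*)$ occurs in $S$, then $\mathrm{fr}_i(z[i])\le1-\theta$. Such a position contributes at least $\theta$ to the sum (4) for $\ell^*$. Thus at most $d+4bd/\theta$ positions occur in $S$, each at most $1/\theta$ times, and $|S|\le Ad$.

By (4), a typical member $\ell'$ has $\mathrm{fr}_i(\ell'[i])<\theta$ in at most $4bd/\ln(1/\theta)=\eta d$ positions. So the line $\ell'-z$ is $S$-close, and the claim follows from case 3 of Lemma 12. We fix $z_G$ and $V_G$ for each $G$.

Let $w$ be a direction vector of $\ell$. Call $(\ell,\sigma)$ *good* if $\ell$ is typical in $G=G_j$ and every vector of $V_G$ that vanishes on $\sigma$ is a multiple of $w$.

Condition on $\ell$ and the first $j$ positions, and reveal the last $\rho$ positions one at a time. Let $W$ be the subspace of $V_G$ that vanishes on the positions revealed so far. As long as $W\not\subseteq\mathbb F_qw$, case 2 of Lemma 12 shows that the next position lowers $\dim W$ with probability at least $\eta/Q$. The expected number of positions needed to reach $W\subseteq\mathbb F_qw$ is therefore at most $2tQ/\eta\le\rho/4$. By Markov's inequality, $\rho$ positions fail to suffice with probability at most $1/4$. Hence $(\ell,\sigma)$ is good with probability at least $1/2$.

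Finally, fix $\sigma$, and suppose that $(\ell,\sigma)$ and $(\ell',\sigma)$ are good and have the same trace. They define the same set $G$. Let $u\in\ell$ and $u'\in\ell'$ be points of $z_G+V_G$. Then $u'-u$ lies in $V_G$ and vanishes on $\sigma$, so it is a multiple of $w$, and $u'\in\ell$. Keeping $\ell'$ and $u'$ fixed, we see that all good members with this trace pass through $u'$. There are at most $Q$ of them.

A uniform probe forms a good pair with at least $\alpha s/2$ members in expectation. It therefore has at least $\alpha s/(2Q)\ge s/(2Q^4)$ traces in expectation. ∎

**Lemma 14.** *With high probability the columns have the following properties.*

1. *For every point $u$, at most $2m/s$ columns contain a $1$ in the row of some line through $u$.*
2. *For every spread sequence, at least $m/(8Q^4)$ columns contain a $1$ in the row of some member.*

*Proof.* A column $j$ counted in case 1 satisfies $u[\sigma_j]\in Z_j$, and this event has probability $1/s$. By the Chernoff bound, case 1 fails with probability at most $q^he^{-m/(3s)}=o(1)$.

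Fix a spread sequence. If $\sigma_j$ gives $x\le s$ different traces, then column $j$ contains a $1$ with probability $1-(1-1/s)^x\ge x/(2s)$. By Lemma 13, the unconditional probability is at least $1/(4Q^4)$. The columns are independent, so the sequence violates case 2 with probability at most
$$\exp\big(-m/(32Q^4)\big)=\exp(-q^2Q^3/32).$$
There are at most $q^{2hs}=\exp(8bq^2Q\ln q)$ sequences, and a union bound completes the proof. ∎

**Lemma 15.** *Let $\mathcal E$ be a set of lines from which no spread sequence can be formed. Then some set of at most $3s\ln s$ points hits all lines of $\mathcal E$.*

*Proof.* Suppose that every fractional hitting set of $\mathcal E$ has weight at least $s$. By linear programming duality, there is a distribution on $\mathcal E$ under which each point lies on the chosen line with probability at most $1/s$. Draw $s$ lines independently.

If $Q+1$ of them share a point, then either they are all equal, or two of them determine that point. This has probability at most $s/(Q+1)!+s^2/(Q-1)!<1$. So a spread sequence exists, a contradiction.

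Hence there is a fractional hitting set $y$ of weight less than $s$. Take the at most $2s$ points with $y_u\ge1/2$. Each line that is not yet hit satisfies $\sum y_uy_{u'}\ge1/2$, where the sum is over ordered pairs of distinct points of the line. Two points lie on at most one line, so at most $2s^2$ lines remain. The greedy algorithm hits them with at most $s(1+\ln(2s^2))$ further points [16]. ∎

It remains to show that hitting the marked lines is as hard as covering $\mathcal H$. We use the container lemma of Campos and Samotij [7], and we include their short argument for completeness.

**Lemma 16** [7]. *Consider a hypergraph on $\nu$ vertices, and let $0<\tau\le\delta<1$. There is a family of vertex sets, called containers, indexed by sets of at most $\tau\nu/\delta$ vertices, such that:*

1. *every independent set is contained in a container;*
2. *a $\tau$-random subset of any container is independent with probability at least $(1-\tau)^{\delta\nu}$.*

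*Proof.* Given an independent set $I$, start with $S=\emptyset$ and with $C$ equal to the whole vertex set. Let $X$ denote a $\tau$-random subset of $C\setminus S$. Let $F$ be the event that $S\cup X$ is independent, and let $z=\Pr[F]$.

While some $v\in C\setminus S$ has $\Pr[v\in X\mid F]<(1-\delta)\tau$, take the first such $v$. Add it to $S$ if $v\in I$, and delete it from $C$ otherwise. Throughout, $S\subseteq I\subseteq C$. The final $S$ determines the whole run, and the final $C$ is its container.

An addition multiplies $z$ by at most $1-\delta$, and a deletion multiplies it by at most $1/(1-\tau)$. At the end $z\ge(1-\tau)^{|C|}$, since $S$ is independent. Thus $(1-\tau)^\nu\le(1-\delta)^{|S|}$, which gives $|S|\le\tau\nu/\delta$.

At the end, $\ln(1/z)$ is the relative entropy of $X$ conditioned on $F$ with respect to $X$. Reveal the vertices one at a time. Since $F$ is decreasing, each conditional inclusion probability $x$ is at most $\tau$. By convexity, the vertex contributes at most $(1-x/\tau)\ln\frac1{1-\tau}$ to the relative entropy. The stopping rule gives $\mathbb E x\ge(1-\delta)\tau$. Hence $z\ge(1-\tau)^{\delta\nu}$, which implies case 2. ∎

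**Lemma 17.** *The following holds with high probability. If $\varphi$ is satisfiable, then at most $K$ points suffice to hit all marked lines. Otherwise more than $|\Omega|/(q\sqrt Q)$ points are needed.*

*Proof.* If $\varphi$ is satisfiable, take a cover of $\mathcal H$ of size $N/p$. The points that have a color in this cover hit all marked lines. Their expected number is at most $K/2$, and the Chernoff bound applies.

Now let $\varphi$ be unsatisfiable, and fix a set $U$ of at most $|\Omega|/(q\sqrt Q)$ points. Define a hypergraph $\mathcal G_U$ whose vertices are the $\nu=N|\Omega|$ pairs (point, color). A set of $f$ pairs is an edge if its points are distinct and lie on a line disjoint from $U$, and its colors include an edge of $\mathcal H$.

If $U$ hits all marked lines, then the random coloring, viewed as a set of pairs, is independent in $\mathcal G_U$. Apply Lemma 16 with $\tau=(qN)^{-5}$ and $\delta=1/(10q^2N)$. We claim that every container $C$ omits more than $\nu/64$ pairs.

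Suppose that $C$ does not. Call a color *scarce* on a line if its pairs with more than half of the points of the line are outside $C$. All points have the same degree, so the average fraction of scarce colors on a line is at most $1/32$. Hence at most a quarter of the lines have more than $N/8$ scarce colors. There are $k=|\Omega|\Delta/q$ lines, and at most $|U|\Delta\le k/4$ of them meet $U$.

On each of the remaining lines, Lemma 11 gives an edge of $\mathcal H$ with no scarce color. Since $f\le q/2$, we can place its colors on $f$ distinct points of the line, repeating colors if necessary, using only pairs in $C$.

Choose one such edge of $\mathcal G_U$ for each remaining line. We obtain $M\ge k/2$ edges inside $C$. Any two share at most one pair, and each pair is in at most $\Delta$ of them. By (3) and Lemma 12 we have $\Delta\tau^{f-1}\ge1$. So, in the notation of Proposition 3,
$$\mu=M\tau^f,\qquad\bar\mu\le M\tau^f(1+f\Delta\tau^{f-1})\le2Mf\Delta\tau^{2f-1}.$$
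A $\tau$-random subset of $C$ is therefore independent with probability at most
$$\exp\Big(-\frac{M\tau}{4f\Delta}\Big)\le\exp\Big(-\frac{\tau|\Omega|}{4q^2}\Big).$$
By Lemma 16 this probability is at least $e^{-2\tau\delta\nu}=\exp(-\tau|\Omega|/(5q^2))$. This contradiction proves the claim.

By the claim, the coloring lies inside a given container with probability at most $\exp(-|\Omega|/(64q))$. The containers are indexed by sets of at most $10|\Omega|/(qN)^3$ pairs, so there are $\exp(o(|\Omega|/q))$ of them for each $U$. There are also only $\exp(o(|\Omega|/q))$ sets $U$, because $\ln q=o(\sqrt Q)$. A union bound over both completes the proof. ∎

**Lemma 18.** *The following holds with high probability. If $\varphi$ is satisfiable, then $\mathrm{opt}\le2m/s$. Otherwise $\mathrm{opt}\ge m/(16Q^4)$.*

*Proof.* Assume the conclusions of Lemmas 12, 14 and 17.

Let $\varphi$ be satisfiable, and take $K$ points that hit all marked lines. Form a cluster of $k$ all-zero rows for each of these points. Add the row of each marked line to the cluster of a point on it. The all-one rows form one further cluster. By case 1 of Lemma 14, the cost is at most $2m/s$.

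Now let $\varphi$ be unsatisfiable, and suppose that some solution costs less than $m/(16Q^4)$. The row of a line has at most $2m/s\le m/(16Q^4)$ ones. So no cluster mixes all-one rows with rows of another kind. The other rows number at most $k(K+1)$, and they form at most $K+1$ clusters.

In each of these clusters, a column that contains a $1$ is either suppressed or equal to $1$ in every row. Hence fewer than $m/(8Q^4)$ columns contain a $1$. By case 2 of Lemma 14 and by Lemma 15, the lines of the cluster are hit by at most $3s\ln s$ points. All marked lines are then hit by at most
$$6Ks\ln s=\frac{12|\Omega|\ln s}{qQ}\le\frac{|\Omega|}{q\sqrt Q}$$
points, which contradicts Lemma 17. ∎

**Theorem 19.** *Let $\varepsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,n})$, no randomized algorithm running in time $2^{m^{O(1)}}n^{O(1)}$ approximates MMAP within a factor $m^{1/2-\varepsilon}$. This holds even for binary tables with $m=\lfloor\log_2n\rfloor$.*

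*Proof.* The ratio between the two bounds of Lemma 18 is $q/(32Q^6)\ge Q^{b-7}$, while $m=Q^{2b+7}$. Choose $b$ with $(b-7)/(2b+7)>1/2-\varepsilon$. An $m^{1/2-\varepsilon}$-approximation then decides, with bounded error, whether $\varphi$ is satisfiable.

The table is built in time $2^{O(m)}$ and has fewer than $2^{m+1}$ rows. Since $m=(\log|\varphi|)^{O(1)}$, the whole computation takes quasi-polynomial time in $|\varphi|$. ∎
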